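\documentclass[10pt,journal,letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\mR}{\mathbf R}
\newcommand{\PSD}{{\rm PSD}_m}
\newcommand{\Eq}[1]{({\rm Eq})_{#1}}
\newcommand{\yg}{\mathbf y}
\newcommand{\zg}{\mathbf z}
\newcommand{\Ag}{\mathbf A}
\newcommand{\Ig}{\mathbf I}
\newcommand{\Lg}{\mathbf L}
\newcommand{\Mg}{\mathbf M}
\newcommand{\Pg}{\mathbf P}
\newcommand{\Qg}{\mathbf Q}
\newcommand{\siN}{\sum_{i=1}^N}
\newcommand{\cii}{\yg_i\yg_i^T}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{deff}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newenvironment{pf}[1]{\par\noindent{\em Proof of #1. }}%
{\hfill$\blacksquare$\par\vskip 4pt}

\begin{document}

\title{A short proof of the convergence of Maronna's $M$-estimators of scatter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

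\begin{abstract}
We give an elementary proof of a theorem of Chitour, Couillet and Pascal
\cite{CCP}: for $N>m$ observations in general position in $\mR^m$, Maronna's
$M$-estimator of scatter exists, is unique, and tends to a specified multiple
of Tyler's $M$-estimator as the weight function tends to $m/x$. The main point
is that two explicit multiples of Tyler's estimator are a lower and an upper
solution of Maronna's equation. This one-line computation gives both the
existence of the estimator and the compactness needed to pass to the limit.
The proof is self-contained, including the classical existence and uniqueness
of Tyler's estimator, and needs less regularity than the original one.
\end{abstract}

\section{Introduction}

Maronna's $M$-estimators of scatter \cite{Maronna} solve a matrix fixed-point
equation built from $N$ observations in $\mR^m$ and a weight function $u$.
Tyler's estimator \cite{Tyler} corresponds to the singular weight $m/x$.
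Maronna obtained existence and uniqueness by monotonicity arguments, under a
condition tying $u$ to the ratio $m/N$. Kent and Tyler \cite{KT} weakened this
condition by studying a likelihood function. Geodesic convexity of that
function has since given a shorter way to uniqueness \cite{ZWG,DPS}, while
existence still rests on its behavior at the boundary of the cone of positive
definite matrices. Monotonicity reappears in the large dimensional literature
\cite{CPS,RKN}, through the standard interference functions of Yates
\cite{Yates}. That method needs an upper solution, which these works obtain
for random samples from concentration estimates.

Chitour, Couillet and Pascal \cite{CCP} considered a family of weights
$u(t,\cdot)$ tending to $m/x$ as $t\to0$. They proved that the associated
estimators converge to a multiple of Tyler's estimator, and they identified
the factor. Their proof goes through the boundary behavior of a likelihood
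functional, its Hessian, the mountain pass theorem, a separate estimate
uniform in $t$, and the implicit function theorem.

The present note proves the same theorem without any of these steps. We return
to the monotone method and observe that Tyler's estimator itself supplies the
lower and upper solutions, for every $N>m$ and every $t>0$. Existence and the
uniform estimate then both follow from the single identity \eqref{eq:key}. We
have not found this observation in earlier work. The other ingredients are
known. The monotone iteration and the scaling argument for uniqueness are
those of \cite{Maronna,Yates,CPS}, and the idea of identifying the limit
through accumulation points and a trace identity comes from \cite{CCP}. The
existence and uniqueness of Tyler's estimator are quoted in \cite{CCP}; we
prove them with Barthe's determinant function \cite{Barthe} (see also
\cite{AKS}), which was brought to this setting in \cite{Wiesel} and
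\cite[Lemma 2.1]{ZCS}.

Section II gives the assumptions and the theorem, Section III contains the
proof, and Section IV concludes.

\section{Notations and statement of the results}

We write $\mR_+=[0,\infty)$ and $\mR_+^*=(0,\infty)$. As in \cite{CCP}, $\PSD$
is the cone of real symmetric positive \emph{definite} $m\times m$ matrices.
For symmetric matrices, $\Mg\leq\Mg'$ (resp.\ $\Mg<\Mg'$) means that
$\Mg'-\Mg$ is positive semidefinite (resp.\ definite). The word ``increasing''
is meant in the strict sense, and $N>m\geq1$ throughout.

\begin{deff}
Vectors $\yg_1,\ldots,\yg_N\in\mR^m$ form an \emph{admissible} family when
\begin{description}
\item[$(C1)$] each of them has Euclidean norm one;
\item[$(C2)$] any $m$ of them form a basis of $\mR^m$.
\end{description}
\end{deff}

Let $u:(\mR_+)^2\setminus\{(0,0)\}\to\mR_+$ be a $C^1$ function with
$u(0,x)=m/x$. Put $v(t,x):=xu(t,x)$ and, for $x>0$,
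$v_1(x):=\partial_tv(0,x)$. We assume that, for every $t>0$,
\begin{description}
\item[$(U1)$] $u(t,\cdot)$ is strictly decreasing;
\item[$(U2)$] $v(t,\cdot)$ is increasing and $\sup_{x\geq0}v(t,x)>m$.
\end{description}
In particular $u$ is positive. Since $v(t,0)=0$ for $t>0$, there is exactly
one $x_t>0$ with $v(t,x_t)=m$. For the limit $t\to0$ we also need
\[
(U3)\quad
\begin{cases}
v_1\text{ is increasing},\\
0<\liminf_{t\to0}x_t\leq\limsup_{t\to0}x_t<\infty.
\end{cases}
\]
The model example, which satisfies all three assumptions, is
\begin{equation}\label{eq:model}
\bar u(t,x)=\frac{m(1+t)}{x+t},\quad x_t=1,\quad
\bar v_1(x)=m\Big(1-\frac1x\Big).
\end{equation}

For $\Mg\in\PSD$, let $q_i(\Mg):=\yg_i^T\Mg^{-1}\yg_i>0$. For $t\geq0$,
consider the equation in $\Mg\in\PSD$
\[
\Eq{t}\qquad \Mg=F_t(\Mg):=\frac1N\siN u\big(t,q_i(\Mg)\big)\,\cii .
\]
It defines Maronna's estimator when $t>0$ and Tyler's when $t=0$. The
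solutions of $\Eq{0}$ are the positive multiples of one matrix $\Pg$
\cite{Tyler,PCOFL}, a fact proved again in Lemma~\ref{lem:tyler}. We normalize
it by $\Tr(\Pg)=m$ and set
\[
p_i:=q_i(\Pg),\qquad p_-:=\min_ip_i,\qquad p_+:=\max_ip_i .
\]

\begin{thm}\label{th}
Assume that $(\yg_i)_{1\leq i\leq N}$ is admissible and that $u$ is as above,
with $(U1)$ and $(U2)$.
\begin{description}
\item[$(A)$] For each $t>0$, $\Eq{t}$ has exactly one solution $\Mg(t)$, and
\begin{equation}\label{eq:bound}
\frac{p_-}{x_t}\,\Pg\leq\Mg(t)\leq\frac{p_+}{x_t}\,\Pg .
\end{equation}
\item[$(B)$] The map $t\mapsto\Mg(t)$ is continuous on $\mR_+^*$. If $(U3)$
holds, then the equation
\begin{equation}\label{eq:xi}
\siN v_1\Big(\frac{\yg_i^T\Pg^{-1}\yg_i}{\xi}\Big)=0
\end{equation}
has exactly one solution $\xi_u>0$, and $\Mg(t)\to\xi_u\Pg$ as $t\to0$.
Moreover, $\xi_{\bar u}=1$.
\end{description}
\end{thm}

\begin{rmk}\normalfont~
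\begin{enumerate}
\item Theorem~\ref{th} contains the main theorem of \cite{CCP}. There, Item
$(B)$ also requires that $u$ be $C^2$ and that $\partial_xv>0$, and the bounds
\eqref{eq:bound} do not appear. For $\bar u$ they read
$p_-\Pg\leq\Mg(t)\leq p_+\Pg$ for all $t>0$.
\item Condition $(C2)$ serves only to prove Lemma~\ref{lem:tyler} and to
ensure that the $\yg_i$ span $\mR^m$, which already follows if $\Eq{0}$ has a
solution. The theorem therefore holds for any unit vectors for which Tyler's
estimator exists and is unique up to scale.
\end{enumerate}
\end{rmk}

\section{Proof of Theorem \ref{th}}

The plan is the following. Lemma~\ref{lem:tyler} constructs $\Pg$; a reader
who takes it for granted, as \cite{CCP} does, may skip its proof.
Lemma~\ref{lem:exist} traps the iterates of $F_t$ between two multiples of
$\Pg$, and Lemma~\ref{lem:unique} rules out a second solution, which settles
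Item $(A)$. Lemma~\ref{lem:limit} derives Item $(B)$ from \eqref{eq:bound} and
Rolle's theorem.

Since the $\yg_i$ span $\mR^m$, any combination of all the $\cii$ with
positive coefficients lies in $\PSD$. Thus $(t,\Mg)\mapsto F_t(\Mg)$ is a
continuous map from $\mR_+\times\PSD$ to $\PSD$. For $t>0$ and
$\Mg,\Mg'\in\PSD$, it satisfies
\begin{align}
\Mg\leq\Mg'\ &\Longrightarrow\ F_t(\Mg)\leq F_t(\Mg'),\label{eq:mono}\\
\lambda>1\ &\Longrightarrow\ F_t(\lambda\Mg)<\lambda F_t(\Mg).\label{eq:scal}
\end{align}
Indeed, $\Mg\leq\Mg'$ gives $q_i(\Mg)\geq q_i(\Mg')$, so \eqref{eq:mono}
follows from $(U1)$. For \eqref{eq:scal}, note that
$q_i(\lambda\Mg)=q_i(\Mg)/\lambda$ and that, by $(U2)$,
$u(t,x/\lambda)=\lambda v(t,x/\lambda)/x<\lambda u(t,x)$ for $x>0$.

\begin{lemma}\label{lem:tyler}
The solutions of $\Eq{0}$ are the positive multiples of one matrix of $\PSD$.
\end{lemma}

\begin{pf}{Lemma \ref{lem:tyler}}
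For $s\in\mR^N$, let $\Ag(s):=\siN e^{s_i}\cii$. By the Cauchy--Binet formula,
\[
f(s):=\det\Ag(s)=\sum_Jd_J\,e^{s_J},\qquad s_J:=\sum_{j\in J}s_j,
\]
where $J$ runs over the $m$-element subsets of $\{1,\ldots,N\}$ and
$d_J:=\det\big((\yg_j)_{j\in J}\big)^2$ is positive by $(C2)$.

Let $E:=\{s\in\mR^N:\sum_is_i=0\}$. If $h\in E\setminus\{0\}$, then, as $m<N$,
the mean of the $m$ largest coordinates of $h$ exceeds the mean of all of
them; that is, $\max_Jh_J>0$. Hence the second derivative
$\sum_Jd_Jh_J^2e^{s_J}$ of $f$ in the direction $h$ is positive, and $f$ is
strictly convex on $E$. By compactness of the unit sphere of $E$, there is
also $\delta>0$ with $\max_Js_J\geq\delta\|s\|$ on $E$, so $f(s)\to\infty$ as
$\|s\|\to\infty$ in $E$. Therefore $f|_E$ has exactly one critical point
$s^*$.

A point $s\in E$ is critical for $f|_E$ if and only if the $N$ derivatives
$\partial f/\partial s_i=f(s)\,e^{s_i}q_i(\Ag(s))$ are equal. Since
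$\sum_ie^{s_i}q_i(\Ag(s))=\Tr(\Ag(s)^{-1}\Ag(s))=m$, this means that
\begin{equation}\label{eq:crit}
e^{s_i}=\frac{m}{Nq_i(\Ag(s))},\qquad 1\leq i\leq N.
\end{equation}
So $\Ag(s^*)$ solves $\Eq{0}$, and so do its positive multiples, because
$F_0(c\Mg)=cF_0(\Mg)$ for $c>0$. Conversely, let $\Mg$ be a solution, rescaled
so that the numbers $s_i:=\ln\big(m/(Nq_i(\Mg))\big)$ have sum zero. Then
$\Eq{0}$ reads $\Mg=\Ag(s)$. Thus \eqref{eq:crit} holds, and $\Mg=\Ag(s^*)$.
\end{pf}

\begin{lemma}\label{lem:exist}
For $t>0$, $\Eq{t}$ has a solution satisfying \eqref{eq:bound}.
\end{lemma}

\begin{pf}{Lemma \ref{lem:exist}}
For $c>0$ we have $q_i(c\Pg)=p_i/c$, while $\Pg=\frac mN\sum_i\cii/p_i$. Hence
\begin{equation}\label{eq:key}
F_t(c\Pg)-c\Pg=\frac cN\siN\frac{v(t,p_i/c)-m}{p_i}\,\cii .
\end{equation}
Take $a:=p_-/x_t$ and $b:=p_+/x_t$, so that $p_i/b\leq x_t\leq p_i/a$ for all
$i$. By $(U2)$, the coefficients in \eqref{eq:key} are all nonnegative for
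$c=a$ and all nonpositive for $c=b$. Thus
\[
a\Pg\leq F_t(a\Pg),\qquad F_t(b\Pg)\leq b\Pg .
\]
Set $\Qg_0:=a\Pg$ and $\Qg_{k+1}:=F_t(\Qg_k)$. By \eqref{eq:mono} and
induction, $a\Pg\leq\Qg_k\leq\Qg_{k+1}\leq b\Pg$. So $\zg^T\Qg_k\zg$ converges
for every $\zg\in\mR^m$, and $\Qg_k$ converges by polarization. Its limit lies
between $a\Pg$ and $b\Pg$, hence in $\PSD$, and is fixed by $F_t$ by
continuity.
\end{pf}

\begin{lemma}\label{lem:unique}
For $t>0$, $\Eq{t}$ has at most one solution.
\end{lemma}

\begin{pf}{Lemma \ref{lem:unique}}
Suppose that $\Mg\neq\Mg'$ are solutions, labeled so that $\Mg'\leq\Mg$ fails.
The least $\lambda$ with $\Mg'\leq\lambda\Mg$ is then larger than $1$. By
\eqref{eq:mono} and \eqref{eq:scal},
\[
\Mg'=F_t(\Mg')\leq F_t(\lambda\Mg)<\lambda F_t(\Mg)=\lambda\Mg .
\]
The strict inequality contradicts the minimality of $\lambda$.
\end{pf}

Item $(A)$ is proved, and we now let $t$ vary.

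\begin{lemma}\label{lem:limit}
The solutions $\Mg(t)$ have the properties stated in Item $(B)$.
\end{lemma}

\begin{pf}{Lemma \ref{lem:limit}}
Let $t_k>0$ tend to some $\tau\geq0$, and assume $(U3)$ if $\tau=0$. For large
$k$, the $x_{t_k}$ stay in a compact subset of $\mR_+^*$. If $\tau=0$, this is
part of $(U3)$. If $\tau>0$, it holds because
$v(t,x_\tau/2)<m<v(t,2x_\tau)$ at $t=\tau$, hence for $t$ near $\tau$. By
\eqref{eq:bound}, the $\Mg(t_k)$ then stay in a compact subset of $\PSD$. So
they have accumulation points, and it suffices to identify these. Passing to a
subsequence, suppose that $\Mg(t_k)\to\Lg\in\PSD$. By continuity,
$\Lg=F_\tau(\Lg)$.

If $\tau>0$, Lemma~\ref{lem:unique} gives $\Lg=\Mg(\tau)$. This proves that
$\Mg(\cdot)$ is continuous.

If $\tau=0$, Lemma~\ref{lem:tyler} gives $\Lg=\xi\Pg$ for some $\xi>0$. Put
\[
\varphi_k(\theta):=\siN v\big(\theta,q_i(\Mg(t_k))\big),\qquad
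0\leq\theta\leq t_k .
\]
Then $\varphi_k(0)=Nm$, because $v(0,\cdot)\equiv m$. Also
$\varphi_k(t_k)=Nm$, as one sees by multiplying $\Eq{t_k}$ by $\Mg(t_k)^{-1}$
and taking the trace. By Rolle's theorem, there is $\theta_k\in(0,t_k)$ with
\[
\siN\partial_tv\big(\theta_k,q_i(\Mg(t_k))\big)=0 .
\]
As $\partial_tv$ is continuous, letting $k\to\infty$ gives
$\sum_iv_1(p_i/\xi)=0$. Thus \eqref{eq:xi} has a solution. It has only one,
$\xi_u$, because $v_1$ is increasing. Hence $\Lg=\xi_u\Pg$, which proves that
$\Mg(t)\to\xi_u\Pg$ as $t\to0$.

Finally, for $u=\bar u$, \eqref{eq:model} turns \eqref{eq:xi} into
$\xi\sum_i1/p_i=N$. Taking the trace of $\Pg=F_0(\Pg)$ and using $(C1)$ gives
$\sum_i1/p_i=N$. So $\xi_{\bar u}=1$.
\end{pf}

\section{Conclusions}

Besides being the limit of Maronna's estimators, Tyler's estimator bounds each
of them from above and from below, up to explicit factors. With these bounds,
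the theorem of \cite{CCP} reduces to a monotone iteration, a scaling argument
and Rolle's theorem. The geometry of the sample is dealt with once, in
constructing Tyler's estimator, and that construction involves neither the
weight function nor the parameter $t$.

\end{document}
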